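# On the Maximum Number of Eigenvalues of the Symmetric Quadratic Eigenvalue Complementarity Problem

Claude

*Autonomous unpublished manuscript*

We study how many eigenvalues a symmetric Quadratic Eigenvalue Complementarity Problem (QEiCP) of order $n$ can have. For a co-regular and strictly co-hyperbolic problem, the eigenvalues are the stationary values of two merit functions on the simplex. We prove that the largest possible number of stationary values of such a function lies between $(n-1)2^{n-1}+1$ and $n2^{n-1}$.

When these two properties are not assumed, the answer is exact. A symmetric QEiCP with finitely many eigenvalues has at most $n2^n$ of them, and this number is attained for every $n$ with leading matrix $-I$.

We also count all the eigenvalues of co-regular, strictly co-hyperbolic symmetric problems whose pencil never has more than $p$ positive eigenvalues. The maximum is exactly $2^{n+1}-2$ for $p=1$, and it is asymptotic to $n2^{n-1}$ for $2\le p=o(n)$.

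**Keywords:** Eigenvalue Problems, Complementarity Problems, Quadratic Pencils, Stationary Points.

**AMS Subject Classification:** 90C33, 15A18, 15A22, 90C26

## 1. Introduction

Let $A,B,C\in\mathbb R^{n\times n}$ and $Q(\lambda)=\lambda^2A+\lambda B+C$. The *Quadratic Eigenvalue Complementarity Problem* [11] asks for $\lambda\in\mathbb R$ and $x,w\in\mathbb R^n$ satisfying

$$\textbf{QEiCP: }\quad w=Q(\lambda)x,\qquad w\ge0,\qquad x^Tw=0,\qquad x\in\Omega, \tag{1}$$

where $\Omega=\{x\ge0: e^Tx=1\}$ and $e=(1,\dots,1)^T$. We call $\lambda$ an *eigenvalue* of the QEiCP, $(\lambda,x)$ an *eigenpair*, and $J=\{j:x_j>0\}$ its *support*. The problem is *symmetric* if $A$, $B$ and $C$ are symmetric.

An eigenvalue with support $J$ is a root of the principal minor $\det Q_{JJ}(\lambda)$. If none of these polynomials is identically zero, there are at most

$$\sum_{J\subseteq\{1,\dots,n\}}2|J|=n2^n \tag{2}$$

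candidates. This enumeration of supports goes back to Seeger [10, 11]. Each candidate must also pass $n$ sign tests, on $x_J$ and on the remaining components of $w$. The number that can pass is the worst-case output size of any method that computes all the eigenvalues (see [7] for the linear problem).

This number has been studied mostly for linear pencils $M-\lambda I$, which have $n2^{n-1}$ candidates. Seeger and Vicente-Pérez [12] constructed matrices with $3(2^{n-1}-1)$ eigenvalues. The maximum is 9 for $n=3$ [3] and 23 for $n=4$ [1]. For symmetric $M$, each support gives at most one eigenvalue and the maximum drops to $2^n-1$ [9, 10]. Shifting $M$ and replacing $\lambda$ by $\lambda^2$ gives a symmetric QEiCP with $2^{n+1}-2$ eigenvalues. We know of no published family of symmetric problems with more than a constant multiple of $2^n$.

Fernandes, Júdice, Fukushima and Iusem [6] showed that the symmetric QEiCP has a variational formulation when it is *co-regular* and *strictly co-hyperbolic*, that is, when

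$$\textbf{(H): }\quad x^TAx\ne0,\qquad \Delta(x):=(x^TBx)^2-4(x^TAx)(x^TCx)>0\qquad\text{for all }x\in\Omega. \tag{3}$$

The roots $\lambda^-(x)<\lambda^+(x)$ of $x^TQ(\lambda)x=0$ then serve as merit functions on $\Omega$, in place of the Rayleigh quotient. One might therefore expect symmetry to remove the factor $n$ from (2), as it does for $M-\lambda I$.

We show that it does not. Under (H), each merit function has at most $n2^{n-1}$ stationary values, and we construct one with at least $(n-1)2^{n-1}+1$. This determines the worst case of the nonlinear programs of [6, Theorem 2.1] with relative error at most $1/n$. Without (H), we prove that $n2^n$ is the exact maximum size of a finite spectrum of a symmetric QEiCP. The upper bound holds even when some principal minors vanish identically.

We also measure how much (H) restricts the spectrum. Let $\pi(M)$ be the number of positive eigenvalues of a symmetric matrix $M$, and put

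$$p(Q)=\max_{\lambda\in\mathbb R}\pi(Q(\lambda)).$$

Our example with $n2^n$ eigenvalues has $p(Q)=1$. Under (H), the maximum for $p(Q)\le1$ is only $2^{n+1}-2$. For $p(Q)\le p$ with $2\le p=o(n)$, it is asymptotically one half of (2). Under (H) alone, we determine the maximum total number of eigenvalues only within a factor of two.

Section 2 treats the general symmetric problem. Section 3 contains the upper bounds under (H), and Section 4 the construction that nearly attains them. Section 5 collects the results and the questions left open.

## 2. The General Symmetric QEiCP

From now on all pencils are symmetric. We write $N=\{1,\dots,n\}$ and denote the $i$-th unit vector by $e^i$.

**THEOREM 2.1** *If a symmetric QEiCP has finitely many eigenvalues, then it has at most $n2^n$.*

*Proof* Let $Z$ be the set of real roots of those principal minors of $Q$ that are not identically zero. Then $|Z|\le n2^n$. It suffices to show that if a connected component $U$ of $\mathbb R\setminus Z$ contains an eigenvalue, then all its points are eigenvalues.

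For disjoint $S,T\subseteq N$, let $W_{S,T}(\lambda)$ be the matrix with columns $Q(\lambda)e^i$, $i\in S$, and $-e^j$, $j\in T$. A number $\lambda$ is an eigenvalue if and only if some $W_{S,T}(\lambda)$ has a nonzero nonnegative null vector.

We use an extension property familiar from isotropic systems [4]. If $k\notin S\cup T$, then $Q(\lambda)e^k$ and $e^k$ cannot both lie in the range of $W_{S,T}(\lambda)$. Otherwise there would be $u,u'$ supported in $S$ and $z,z'$ supported in $T$ with

$$Q(\lambda)(e^k-u)=z,\qquad Q(\lambda)u'=e^k-z'.$$

By symmetry, $0=z^Tu'=(e^k-u)^T(e^k-z')=1$, which is absurd.

Hence independent columns can be extended until $S\cup T=N$, and then $\det W_{S,T}=\pm\det Q_{SS}$, the empty minor being 1. Thus the columns of $W_{S,T}(\lambda)$ are independent if and only if $\det Q_{JJ}(\lambda)\ne0$ for some $J$ with $S\subseteq J\subseteq N\setminus T$. This condition does not depend on $\lambda\in U$.

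Let $\lambda_0\in U$ be an eigenvalue. Take $(S,T)$ minimal such that $W_{S,T}(\lambda_0)$ has a nonzero nonnegative null vector. This vector is positive. It spans the kernel, since a second null direction could be used to reduce its support. So the columns are minimally dependent at $\lambda_0$, and therefore at every $\lambda\in U$.

On $U$, the kernel is then a continuously varying line, spanned by a vector without zero components. As $U$ is connected, this line contains a positive vector for every $\lambda\in U$. ∎

Our constructions produce many eigenpairs, whose eigenvalues must then be made distinct. Adapting a notion of Baillon and Seeger [2], we call an eigenpair $(\lambda,x)$ with support $J$ *regular* if

$$w_j>0\quad(j\notin J),\qquad \dim\ker Q_{JJ}(\lambda)=1,\qquad x^TQ'(\lambda)x\neq0 .$$

The next lemma is the quadratic form of a perturbation argument used in [1, 2].

**LEMMA 2.2** *A regular eigenpair persists, with the same support, under small symmetric perturbations of $A,B,C$. If $Q$ has $m$ distinct regular eigenpairs, then there are arbitrarily small diagonal matrices $D$ for which their continuations for $Q(\lambda)+D$ have $m$ distinct eigenvalues.*

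*Proof* Consider the system $Q_{JJ}(\lambda)x_J=0$, $e^Tx_J=1$. A null vector $(h,\tau)$ of its Jacobian satisfies

$$Q_{JJ}(\lambda)h+\tau Q'_{JJ}(\lambda)x_J=0,\qquad e^Th=0.$$

Multiplication by $x_J^T$ gives $\tau=0$. Then $h$ is a multiple of $x_J$, so $h=0$. By the implicit function theorem, the solution continues analytically in the data, and it remains a regular eigenpair.

For $D=\operatorname{diag}(t)$, differentiation gives

$$\frac{\partial\lambda}{\partial t_j}=-\frac{x_j^2}{x^TQ'(\lambda)x},$$

which is nonzero exactly when $j\in J$. So eigenpairs with different supports give different analytic functions $\lambda(t)$. Distinct regular eigenpairs with the same support already have different eigenvalues at $t=0$. Thus the $m$ values are distinct for almost every small $t$. ∎

To attain the bound we use a diagonal pencil plus a rank-one term, for which each principal problem reduces to a scalar secular equation [8].

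**THEOREM 2.3** *For every $n$ there is a symmetric QEiCP with $A=-I$, $p(Q)=1$ and exactly $n2^n$ eigenvalues.*

*Proof* Let

$$Q(\lambda)=2ee^T-\operatorname{diag}(d_j(\lambda)),\qquad d_j(\lambda)=(\lambda-6j)^2+1 .$$

For nonempty $J$, put $h_J=\sum_{j\in J}2/d_j$. Then

$$\det Q_{JJ}=(-1)^{|J|}(1-h_J)\prod_{j\in J}d_j .$$

For $j\in J$ we have $h_J(6j)\ge2$, while

$$h_J(6j\pm3)<\frac49\sum_{k\ge0}\frac1{(2k+1)^2}<1 .$$

So $h_J=1$ has a root in each of the $2|J|$ intervals $(6j-3,6j)$ and $(6j,6j+3)$, $j\in J$. These roots are simple because $\det Q_{JJ}$ has degree $2|J|$.

At such a root, set $x_j=2/d_j(\lambda)$ on $J$ and $x_j=0$ elsewhere. Then $x\in\Omega$, $w_j=0$ on $J$, and $w_j=2$ outside $J$. The kernel of $Q_{JJ}(\lambda)$ is spanned by $x_J$, and $x^TQ'(\lambda)x=2h_J'(\lambda)\neq0$. This gives $n2^n$ regular eigenpairs, and Lemma 2.2 separates their eigenvalues. There are no others, by (2). The perturbed pencil is still $2ee^T$ minus a positive diagonal matrix, so $p(Q)=1$. ∎

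## 3. Upper Bounds for the Co-hyperbolic QEiCP

Assume (H). Then $A$ or $-A$ belongs to the class SC of strictly copositive matrices, whose quadratic forms are positive on $\Omega$. Every eigenpair satisfies $x^TQ(\lambda)x=0$. We call it, and its eigenvalue, *upper* if $\lambda=\lambda^+(x)$ and *lower* if $\lambda=\lambda^-(x)$. The number

$$\gamma=x^TQ'(\lambda)x=\pm\sqrt{\Delta(x)}$$

has the sign of $x^TAx$ for upper eigenpairs and the opposite sign for lower ones.

When $-A\in\mathrm{SC}$, the programs of [6] minimize $\lambda^+$ and maximize $\lambda^-$ over $\Omega$. When $A\in\mathrm{SC}$, the directions are reversed. A *stationary value* is the objective value at a KKT point of the corresponding program.

Implicit differentiation gives $\nabla\lambda^\pm(x)=-2Q(\lambda^\pm(x))x/\gamma$, which is orthogonal to $x$. So the multiplier of $e^Tx=1$ vanishes, and the KKT conditions are exactly (1). The stationary values of $\lambda^+$ and $\lambda^-$ are therefore the upper and the lower eigenvalues, respectively.

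### 3.1. *Case of one merit function*

Let $(\lambda_r,x^r)$, $r=1,\dots,k$, be eigenpairs with the same support $J$ and distinct eigenvalues, and put $\gamma_r=(x^r)^TQ'(\lambda_r)x^r$. For $r\ne s$, the polynomial $(x^r)^TQ(\mu)x^s$ vanishes at $\lambda_r$ and at $\lambda_s$. Hence

$$(x^r)^TQ(\mu)x^s=(\mu-\lambda_r)(\mu-\lambda_s)\,(x^r)^TAx^s. \tag{4}$$

For $r=s$, Taylor's formula gives the same expression plus $\gamma_r(\mu-\lambda_r)$. For $c\in\mathbb R^k$, let

$$u=\sum_rc_rx^r,\qquad y(\mu)=\sum_rc_r(\mu-\lambda_r)x^r .$$

Summing over $r$ and $s$, we obtain

$$u^TQ(\mu)u-y(\mu)^TAy(\mu)=\sum_rc_r^2\gamma_r(\mu-\lambda_r). \tag{5}$$

The following proof is the analogue, on one support, of the independence of eigenvectors in Duffin's theory of overdamped systems [5].

**THEOREM 3.1** *Under (H), a support $J$ gives at most $|J|$ upper and at most $|J|$ lower eigenvalues. Hence each merit function has at most $n2^{n-1}$ stationary values.*

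*Proof* Let the $k$ eigenpairs be of one type, so that all $\gamma_r$ have the same sign. If $u=0$, then $y(\mu)$ does not depend on $\mu$, and the left-hand side of (5) is constant. Thus $\sum_rc_r^2\gamma_r=0$ and $c=0$. The vectors $x^r$ are therefore independent, and $k\le|J|$. Summing over $J$ completes the proof. ∎

### 3.2. *Case of bounded positive inertia*

We first show that the two types cannot alternate on a support.

**LEMMA 3.2** *Assume (H). If $(\alpha,x)$ is an upper eigenpair with support $J$, then $\lambda^-(y)<\alpha$ for every $y\in\Omega$ supported in $J$.*

*Proof* We use only $Q_{JJ}(\alpha)x_J=0$ and $\alpha=\lambda^+(x)$, so we may change the sign of $Q$ and assume $-A\in\mathrm{SC}$. Suppose that $\alpha\le\lambda^-(y)$. Then

$$y^TQ(\alpha)y\le0,\qquad y^TQ'(\alpha)y>0>x^TQ'(\alpha)x.$$

So some $z=(1-t)x+ty$, $0<t<1$, satisfies $z^TQ'(\alpha)z=0$. Also $z^TQ(\alpha)z=t^2y^TQ(\alpha)y\le0$. Therefore

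$$\Delta(z)=(z^TQ'(\alpha)z)^2-4(z^TAz)(z^TQ(\alpha)z)\le0,$$

which contradicts (H). ∎

**THEOREM 3.3** *Assume (H).*

*(i) If $p(Q)\le p$, the QEiCP has at most $n2^{n-1}+p(2^n-1)$ eigenvalues.*

*(ii) If $p(Q)\le1$, it has at most $2^{n+1}-2$ eigenvalues, and this bound is attained for every $n$.*

*Proof* (i) It suffices to show that the number $k$ of eigenvalues with support $J$ is at most $|J|+p$. By Theorem 3.1 and Lemma 3.2, there is a number $\mu$ strictly above the lower ones and strictly below the upper ones.

If $-A\in\mathrm{SC}$, every $\gamma_r(\mu-\lambda_r)$ is positive. By (5), the matrix $Q_{JJ}(\mu)\oplus(-A_{JJ})$ is positive definite on a subspace of dimension $k$. Hence $k\le p+|J|$.

If $A\in\mathrm{SC}$, the same argument with reversed signs gives $k\le|J|+\pi(A)$. Moreover $\pi(A)\le p$, because $Q(\lambda)/\lambda^2\to A$ as $\lambda\to\infty$.

(ii) Let $(\alpha,x)$ be an eigenpair with support $J$. Suppose that $u^TQ(\alpha)u=\theta>0$ for some $u$ supported in $J$. The form $Q(\alpha+t)$, evaluated on $x$ and $u$, has matrix

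$$\begin{bmatrix}\gamma t+O(t^2)&O(t)\\O(t)&\theta+O(t)\end{bmatrix}.$$

This is positive definite for small $t$ with the sign of $\gamma$, contrary to $p(Q)\le1$. So $Q_{JJ}(\alpha)$ is negative semidefinite.

Now let $(\alpha,x)$ and $(\beta,y)$ be upper eigenpairs with support $J$ and $\alpha<\beta$. If $-A\in\mathrm{SC}$, Lemma 3.2 gives $\lambda^-(y)<\alpha<\lambda^+(y)$, so $y^TQ(\alpha)y>0$. If $A\in\mathrm{SC}$, then $x^TQ(\beta)x>0$. Both are impossible. Each support thus gives at most one upper eigenvalue. Replacing $\lambda$ by $-\lambda$ shows that it gives at most one lower eigenvalue.

For attainment, take $Q(\lambda)=2ee^T-(\lambda^2+1)I$. It satisfies (H), since $-A,C\in\mathrm{SC}$. Each nonempty $J$ gives two regular eigenpairs, with $\lambda=\pm\sqrt{2|J|-1}$ and $x$ constant on $J$. The perturbation of Lemma 2.2 separates the eigenvalues and preserves both (H) and $p(Q)=1$. ∎

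## 4. A Merit Function with Almost All Possible Stationary Values

**THEOREM 4.1** *For every $n$ there is a nonempty open set of symmetric triples $(A,B,C)$ such that:*

*(i) $A$ is negative definite and $C$ has positive entries, so that (H) holds;*

*(ii) $p(Q)\le2$;*

*(iii) the QEiCP has at least $(n-1)2^{n-1}+1$ positive eigenvalues and at least $2^n-1$ negative eigenvalues.*

By (i), $\lambda^-<0<\lambda^+$ on $\Omega$. So the positive eigenvalues are exactly the stationary values of $\lambda^+$.

The proof starts from a pencil whose $i$-th row and column vanish at a point $a_i$. The vertex $e^i$ is then a degenerate stationary point, with $w=0$. One symmetric perturbation splits all $n$ vertices at once into stationary points on the faces around them.

### 4.1. *The Unperturbed Pencil*

For $j\in N$, put

$$a_j=(8n)^j,\qquad b_j=\frac{a_j}{4n},\qquad v_j(\lambda)=a_j-\lambda,\qquad d_j(\lambda)=2n(\lambda-a_j)(\lambda-b_j).$$

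Note that $0<b_1<a_1<b_2<a_2<\dots<b_n<a_n$. Define

$$Q_0(\lambda)=v(\lambda)v(\lambda)^T-\operatorname{diag}(d_j(\lambda)). \tag{6}$$

The leading matrix $A_0=ee^T-2nI$ is negative definite. The constant term $aa^T-\frac12\operatorname{diag}(a_j^2)$ has positive entries. Hence (i) holds for all symmetric pencils near $Q_0$.

Property (ii) is trivial for $n\le2$, so let $n\ge3$. For each real $\lambda$, at most one $d_j(\lambda)$ is nonpositive. Thus $Q_0(\lambda)$ is negative definite on a subspace of codimension at most two, and its third largest eigenvalue is negative. The same is true of $A_0$. The matrices $Q_0(\lambda)/(1+\lambda^2)$, together with $A_0$, form a compact set. So (ii) also holds for all symmetric pencils near $Q_0$.

Where $d_j(\lambda)\neq0$, write

$$\rho_j(\lambda)=\frac{v_j(\lambda)^2}{d_j(\lambda)}=\frac{a_j-\lambda}{2n(b_j-\lambda)}.$$

If $d_j(\lambda)\ne0$ for all $j\in K$, then

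$$\det (Q_0)_{KK}=(-1)^{|K|}\Big(1-\sum_{j\in K}\rho_j\Big)\prod_{j\in K}d_j. \tag{7}$$

### 4.2. *Negative Eigenvalues*

Let $J\ne\emptyset$. The function $\sum_{j\in J}\rho_j$ is continuous on $(-\infty,0]$. It equals $2|J|$ at $0$ and tends to $|J|/(2n)<1$ at $-\infty$. So it equals 1 at some $\lambda<0$.

At this $\lambda$, all $v_j$ and $d_j$ are positive. Set $x_j=v_j/d_j$ on $J$ and $x_j=0$ elsewhere. Then $v^Tx=1$, so $w_j=0$ on $J$ and $w_j=v_j>0$ outside $J$. The kernel of $(Q_0)_{JJ}(\lambda)$ is spanned by $x_J$, and $x^TQ_0'(\lambda)x\ne0$ by (H).

After normalization, we have $2^n-1$ regular eigenpairs with negative eigenvalues. By Lemma 2.2, they persist under small perturbations.

### 4.3. *Positive Eigenvalues*

Let $E(\lambda)$ be the symmetric linear pencil with zero diagonal and

$$E_{ij}(\lambda)=E_{ji}(\lambda)=3\lambda-2a_i-a_j\qquad(i<j).$$

Put $Q_\varepsilon=Q_0+\varepsilon E$. The entries of $E$ are chosen so that

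$$E_{ji}(a_i)=\begin{cases}-v_j(a_i),&j>i,\\-2v_j(a_i),&j<i.\end{cases} \tag{8}$$

Call $(i,J)$ *admissible* if $i\in J$ and either $i<\max J$ or $i=n$.

**LEMMA 4.2** *Let $(i,J)$ be admissible. For all sufficiently small $\varepsilon>0$, the pencil $Q_\varepsilon$ has a regular eigenpair with support $J$ and eigenvalue $a_i+O(\varepsilon^2)$.*

*Proof* In this proof, $v_j$, $d_j$ and $\rho_j$ are evaluated at $a_i$. For $j\neq i$ we have $d_j>0$, and

$$v_j<0,\quad 0<\rho_j<\frac1{2n}\quad(j<i),\qquad\qquad v_j>0,\quad\rho_j>2\quad(j>i). \tag{9}$$

The bounds for $j<i$ follow from $b_j<a_j<a_i$. The bound for $j>i$ follows from

$$0<2n(b_j-a_i)=\tfrac12a_j-2na_i<\tfrac12(a_j-a_i).$$

Let $K=J\setminus\{i\}$ and

$$F=\sum_{j\in K,\ j>i}\rho_j,\qquad P=\sum_{j\in K,\ j<i}\rho_j .$$

By (9), $0\le P<1/2$. By admissibility, $F>2$ if $i<n$, while $F=0$ if $i=n$. In both cases $F+P\ne1$, so $(Q_0)_{KK}(a_i)$ is nonsingular by (7).

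We look for a solution of the form

$$\lambda=a_i+\varepsilon^2t,\qquad x=e^i+\varepsilon\xi,$$

with $\xi$ supported in $K$. Row and column $i$ of $Q_0(a_i)$ are zero, and $E_{ii}=0$. Hence $w=Q_\varepsilon(\lambda)x$ satisfies

$$\varepsilon^{-1}w_j=E_{ji}(a_i)+v_j\,v^T\xi-d_j\xi_j+O(\varepsilon)\qquad(j\ne i), \tag{10}$$

$$\varepsilon^{-2}w_i=-2n(a_i-b_i)\,t+\sum_{j\in K}E_{ij}(a_i)\xi_j+O(\varepsilon). \tag{11}$$

The right-hand sides are polynomials in $(\xi,t,\varepsilon)$. Set those indexed by $J$ equal to zero. At $\varepsilon=0$ this is a block triangular linear system in $(\xi_K,t)$, with nonsingular diagonal blocks $(Q_0)_{KK}(a_i)$ and $-2n(a_i-b_i)$. By the implicit function theorem, its unique solution continues to all small $\varepsilon$.

It remains to check the signs at $\varepsilon=0$. Put $\sigma=v^T\xi$ and $r_j=E_{ji}(a_i)+v_j\sigma$ for $j\ne i$. By (8),

$$r_j=v_j(\sigma-1)\quad(j>i),\qquad r_j=v_j(\sigma-2)\quad(j<i). \tag{12}$$

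By (10), $\xi_j=r_j/d_j$ for $j\in K$, and $\varepsilon^{-1}w_j\to r_j$ for $j\notin J$. It therefore suffices to show that every $r_j$ is positive.

Substituting $\xi$ into $\sigma=v^T\xi$ gives $\sigma=F(\sigma-1)+P(\sigma-2)$. Hence

$$\sigma-1=\frac{P+1}{F+P-1},\qquad 2-\sigma=\frac{F-2}{F+P-1}.$$

There are two cases:

(a) If $i<n$, then $F>2$, so $1<\sigma<2$. All $r_j$ are positive by (9) and (12).

(b) If $i=n$, then $2-\sigma=2/(1-P)>0$. There is no index $j>i$, and again all $r_j$ are positive.

Thus, for small $\varepsilon>0$, we have $x_J>0$, $w_J=0$ and $w_j>0$ outside $J$. The matrix $(Q_\varepsilon)_{KK}(\lambda)$ remains nonsingular, so the kernel of $(Q_\varepsilon)_{JJ}(\lambda)$ is one-dimensional. Finally, $x^TQ_\varepsilon'(\lambda)x\ne0$ by (H). Normalizing $x$ gives the required eigenpair. ∎

### 4.4. *Completion of the Proof*

*Proof of Theorem 4.1* The number of admissible pairs is

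$$\sum_{J\ne\emptyset}(|J|-1)+2^{n-1}=(n-1)2^{n-1}+1 .$$

Fix $\varepsilon>0$ so small that the conclusions of Subsections 4.1 and 4.2 hold for $Q_\varepsilon$, and that Lemma 4.2 applies to every admissible pair. We also require the resulting eigenvalues to lie in disjoint neighbourhoods of $a_1,\dots,a_n$ within $(0,\infty)$.

Different admissible pairs then give different regular eigenpairs. By Lemma 2.2, a small diagonal perturbation of $C$ makes their eigenvalues, and the $2^n-1$ negative ones, pairwise distinct. Properties (i)–(iii) now hold, and they persist in a neighbourhood of this triple. ∎

As an illustration, for $n=2$ we have

$$Q_\varepsilon(\lambda)=\begin{bmatrix}(16-\lambda)(3\lambda+8)&q(\lambda)\\ q(\lambda)&(256-\lambda)(3\lambda+128)\end{bmatrix},$$

where $q(\lambda)=(16-\lambda)(256-\lambda)+\varepsilon(3\lambda-288)$. The support $\{1\}$ gives $-8/3$. The support $\{2\}$ gives $-128/3$ and $256$. The support $\{1,2\}$ gives three eigenvalues, near $-(85+\sqrt{8761})/2$, $16$ and $256$.

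The construction covers all four programs of [6, Theorem 2.1].

**COROLLARY 4.3** *Fix one of the cases $A\in\mathrm{SC}$ or $-A\in\mathrm{SC}$, and one of the functions $\lambda^+$ or $\lambda^-$. Over the symmetric problems of order $n$ in that case which satisfy (H), the maximum number of stationary values of that function lies between $(n-1)2^{n-1}+1$ and $n2^{n-1}$.*

*Proof* The upper bound is Theorem 3.1. Theorem 4.1 gives the lower bound for $\lambda^+$ with $-A\in\mathrm{SC}$. Exchanging $A$ and $C$ in that example replaces each eigenvalue by its reciprocal, preserves (H), and makes the leading matrix strictly copositive. Replacing $B$ by $-B$ changes the signs of the eigenvalues and exchanges the upper and lower types. ∎

## 5. Conclusions

Table 1 collects the bounds, which hold for every $n$.

Table 1. Maximum number of eigenvalues of a symmetric QEiCP of order $n$.

| Assumptions | Quantity counted | At least | At most |
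|---|---|---|---|
| finite spectrum | all eigenvalues | $n2^n$ | $n2^n$ |
| (H) | stationary values of one merit function | $(n-1)2^{n-1}+1$ | $n2^{n-1}$ |
| (H), $p(Q)\le1$ | all eigenvalues | $2^{n+1}-2$ | $2^{n+1}-2$ |
| (H), $p(Q)\le p$, where $p\ge2$ | all eigenvalues | $(n+1)2^{n-1}$ | $(n+2p)2^{n-1}-p$ |
| (H) | all eigenvalues | $(n+1)2^{n-1}$ | $n2^n$ |

In the worst case, every candidate produced by enumerating the supports of a symmetric QEiCP is an eigenvalue. More than half of them can still be eigenvalues under the hypotheses that give the problem its variational formulation.

The factor of two in the last row remains open. By Theorem 3.3, a family exceeding $n2^{n-1}$ by a fixed factor greater than one would need $p(Q)$ of order $n$. Our construction also does not settle the subclass in which both $-A$ and $C$ are positive definite.
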